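# Impact of Interference Locality on the Complexity of Multi-hop Wireless Throughput

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When is the optimal throughput of a given multi-hop wireless network easy to compute? For arbitrary conflict graphs it is NP-hard even to approximate. Jain, Padhye, Padmanabhan and Qiu asked whether realistic networks have some structure that helps. We find such a structure in the link prices of the throughput linear program.

Suppose that links are bidirectional and of unit capacity, that each node has one radio and bounded degree, and that interfering links are a bounded number of hops apart. Suppose also that every flow starts or ends at one of a constant number of gateways. Then nearly all of the price lies on a part of the network that has small treewidth. Without any geometric assumption, we compute the optimal multipath throughput to within a factor $1-\varepsilon$ in time $\exp(2^{O(\sqrt{\log(1/\varepsilon)})})$ times a polynomial. Under the Exponential Time Hypothesis this is optimal up to the constant in the $O(\cdot)$.

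For identical radios in the plane with an 802.11-style conflict rule, we find a sharp threshold. If the interference range equals the communication range and the number of gateways is constant, a network with $n$ links can be handled in time $n^{O(\log^3(1/\varepsilon))}$ times a polynomial, at any node density. If the ratio of the two ranges is any fixed rational number above 1, a $(1-1/n)$-approximation is NP-hard even for one flow. On full rectangular grids with a fixed interference range and a fixed number of flows, we obtain a fully polynomial approximation scheme.

**Keywords:** Multi-hop wireless networks, conflict graph, throughput, treewidth, approximation schemes

## 1. INTRODUCTION

Jain et al. [10] expressed the optimal throughput of a wireless network as a linear program. Its feasible region is the intersection of a flow polytope with the independent set polytope of a *conflict graph*. They proved that the optimum is NP-hard to approximate, and they gave heuristics for lower and upper bounds.

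Two questions remained. First, their hardness proof uses one source and one destination joined by many parallel links with arbitrary conflicts. They asked whether realistic networks have a property that makes the problem easier, and observed that even grids have conflict graphs with many odd holes. Second, their bounds need not meet, so there is no rule for ending the computation.

We address both questions by looking at the weights for which independent sets are needed. These weights are link prices, and flow travels on shortest paths with respect to them. Suppose that interfering links are always joined by a route of a few hops. We call such interference *local*. In a large, well-connected region of expensive links, these routes would offer shortcuts. A small amount of flow on shortest paths could not keep the whole region busy, and links that are not near busy links cannot be expensive.

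We turn this argument into a treewidth bound that does not depend on the size of the network. It depends on the accuracy $\varepsilon$, on the total traffic rate $T$ measured in link rates, and on constants that bound the local density and reach of interference. In a community network with $k$ single-radio gateways, $T\le k$ however many users there are.

The resulting algorithm (Theorem 1) returns a schedule and an upper bound that differ by a factor of at most $1-\varepsilon$. For bounded $T$, it is an approximation scheme for all bounded-degree networks with local interference, including those whose conflicts come from measurements and follow no geometric rule. If such a network consists of identical radios in a space of fixed dimension, the dependence on $1/\varepsilon$ is quasi-polynomial. In the earlier geometric schemes it is exponential in a power of $1/\varepsilon$.

We also show where these results stop. For identical radios in the plane under the 802.11-style rule, any fixed excess of interference range over communication range makes a single flow NP-hard at inverse-polynomial accuracy (Theorem 2). This gives a realistic counterpart to the construction in [10]. For general bounded-degree networks with local interference, exact computation remains NP-hard, and our dependence on $\varepsilon$ has the best possible form under the Exponential Time Hypothesis (Theorem 3).

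Section 2 reviews earlier work. Section 3 gives the model, the algorithm and its analysis. Section 4 applies them to common network models, and Section 5 concludes. The hardness proofs are in the appendix.

## 2. RELATED WORK

Arikan [1] gave early hardness results for scheduling in packet radio networks. Hajek and Sasaki [8] gave a polynomial algorithm for the case in which links conflict only when they share a node. For geometric interference, Kumar et al. [14] and Buragohain et al. [3] obtained constant-factor approximations to the optimal throughput.

Wan [22] proved that the multiflow problem is NP-hard for identical radios when the number of flows is part of the input. He also gave approximation schemes for geometric networks. Sharma et al. [19] and Nieberg et al. [16] gave schemes for the underlying independent set problems. These methods rely on geometry or on polynomial growth, and take time exponential in a power of $1/\varepsilon$. For independent sets in unit disk graphs, Marx [15] showed that such a dependence is unavoidable under the Exponential Time Hypothesis (ETH). We avoid it because our algorithm only meets special weights.

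Klasing et al. [11] studied the same linear program under the name *round weighting*, and obtained a constant-factor approximation for traffic to one gateway in general graphs. We know of no earlier approximation scheme for gateway traffic, or for one flow, in arbitrary bounded-degree networks with local interference. Waharte and Boutaba [21] proved that finding two non-interfering paths between one pair is NP-complete. That is a different problem from optimizing over all routes and schedules. Wang and Bohacek [23] observed experimentally that the independent set problems arising in mesh scheduling are usually easy.

We use two existing ideas. Our outer loop is the nearest-point method of Frank and Wolfe [6] and Gilbert [7]. Our treewidth bound is a weighted relative of the theorem of Campbell et al. [4] that graphs of linear growth have bounded treewidth. The new step is to derive a form of linear growth for wireless link prices, and to control the many scales at which those prices occur.

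## 3. COMPUTING THROUGHPUT UNDER LOCAL INTERFERENCE

### 3.1 Background and Terminology

A network has $n\ge2$ directed links, and link $e$ has rational capacity $Cap_e>0$. Certain sets of links are *schedulable*. We assume that single links are schedulable, that subsets of schedulable sets are schedulable, and that schedulability can be tested in polynomial time. A *conflict* is a minimal unschedulable set. In a conflict graph, the conflicts are the edges.

Let $P$ be the convex hull of the incidence vectors of schedulable sets. These are the usage vectors that time sharing can realize [10].

A workload is a list of source-destination pairs, with optional upper limits on their rates. A *routing* sends a multipath flow of rate $b_i\ge0$ for each pair $i$, within these limits. Its *usage* $u_e$ is the total flow on $e$ divided by $Cap_e$. Its *value* is the minimum of a given list of linear functions of $(b_i)$ with nonnegative rational coefficients. This covers total throughput, revenue and the minimum rate of a flow.

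We write $\mathrm{OPT}$ for the largest value of a routing with $u\in P$. We are given a number $T\ge1$ such that some optimal routing has $\sum_i b_i\le T$.

**Bidirectional protocol model.** Nodes are points, and there is a unit-capacity link in each direction between nodes at distance at most $R$. Two links conflict if an endpoint of one is within distance $R'\ge R$ of an endpoint of the other. This is the 802.11-style rule of [10].

**Local networks.** Suppose that the nodes are partitioned into nonempty *cells*, which form the vertices of a given graph $H$. A link belongs to the cell of its sender. Two cells are *close* if they are equal or adjacent. For constants $D\ge2$ and $a,h\ge1$, the network is *local* if the following hold.

1. $H$ has maximum degree at most $D$, and a schedulable set has at most $a$ links in any cell.
2. The endpoints of every link lie in close cells. The links of every conflict lie in pairwise close cells.
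3. If nodes $v$ and $v'$ lie in close cells, there is a path from $v$ to $v'$ of at most $h$ links, each of capacity at least 1.

Let $q\ge2$ bound the number of schedulable sets within one cell. Thus $q\le(n+1)^a$, and $q$ is constant when cells contain a bounded number of links. Let $d_H$ be the distance in $H$, and let $\beta(L)$ be the largest number of cells in a ball of radius $L$. Hidden constants may depend on $D$, $a$, $h$ and any assumed bound on $\beta$.

### 3.2 Main Result

**Theorem 1.** *Given a local network, a workload, the bound $T$ and a rational $0<\varepsilon\le1/2$, a deterministic algorithm finds a number $B\ge\mathrm{OPT}$ together with a routing and schedule of value at least $(1-\varepsilon)B$. Its running time is $q^{O(w)}$ times a polynomial in the input size and $1/\varepsilon$, where*

*(a) $w=T^2\,2^{O(\sqrt{\log(1/\varepsilon)})}$ in every local network;*

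*(b) $w=O(T^2+T\log^{d+1}(1/\varepsilon))$ if $\beta(L)=O(L^d)$.*

### 3.3 Hardness Results

**Theorem 2.** *Fix a rational $\rho>1$, and consider the bidirectional protocol model in the plane with $R'=\rho R$. Approximating the optimal throughput of one source-destination pair within a factor $1-1/n$ is NP-hard, even when every node has at most eight neighbors.*

**Theorem 3.** *For suitable constants $D,a,h$, consider local networks with single-node cells, unit capacities and one source-destination pair. Computing $\mathrm{OPT}$ exactly is NP-hard. Under ETH, no algorithm finds a $(1-\varepsilon)$-approximation in time $\mathrm{poly}(n)\exp(2^{o(\sqrt{\log(1/\varepsilon)})})$.*

The proofs are in Appendices A and B. The rest of this section proves Theorem 1.

### 3.4 Stable Prices

Let $y\ge0$ assign a price to each link, and give link $e$ the *length* $y_e/Cap_e$. We use the following notation.

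- $\alpha$ is the largest total price of a schedulable set.
- $m(c)$ is the largest price in cell $c$, or 0 if $c$ has no links.
- $E(c)$ is the set of links in cells close to $c$.

Color $H$ properly with $D+1$ colors. By condition 2, a set containing at most one link from each cell of one color is schedulable. Hence

$$\sum_c m(c)\le(D+1)\alpha. \tag{1}$$

For $\delta>0$, call $y$ *$\delta$-stable* if some routing of total rate at most $T$, with usage $u$, satisfies the following two conditions. The routing need not be schedulable.

**(S1)** Its flows decompose into shortest paths and cycles of length zero.

**(S2)** For every cell $c$, we have $m(c)\le\delta+\sum_{e\in E(c)}y_eu_e$.

**Lemma 1.** *Given $\delta$-stable prices, we can find in polynomial time a set $S$ of cells such that $H[S]$ has treewidth at most $w$, with $w$ as in Theorem 1, and in every schedulable set the links outside $S$ have total price at most $\varepsilon\alpha+2n\delta$.*

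The proof has three steps. It uses integers $\lambda\ge2D$ and $L\ge1$, chosen at the end, that satisfy

$$a(D+1)(D/\lambda)^L\le\varepsilon. \tag{2}$$

#### 3.4.1 Choosing the Cells

Define the *weight* of a cell by

$$W(c)=\max_{c'}\ m(c')\lambda^{-d_H(c,c')},$$

where $c'$ ranges over the component of $c$ in $H$. Then $W\ge m$, and the weights of adjacent cells differ by a factor of at most $\lambda$. For a set $X$ of cells, $W(X)$ denotes the total weight.

Choose a maximizer $p(c)$ and call it the *peak* of $c$. Every peak $p$ has $W(p)=m(p)$. Otherwise the maximizer for $p$ would give a larger value at $c$ than $p$ does.

At most $D^i$ cells lie at distance $i$ from $p$. The cells whose peak is $p$ therefore have total weight at most $2W(p)$. Those at distance more than $L$ from $p$ have total weight at most $(D/\lambda)^LW(p)$.

Set

$$S=\{c:\ m(c)\ge2\delta\ \text{ and }\ d_H(c,p(c))\le L\}.$$

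In a schedulable set, the links in cells that fail the first test have total price at most $2n\delta$. The links in cells that fail the second have total price at most $a(D/\lambda)^L\sum_p m(p)$, which is at most $\varepsilon\alpha$ by (1) and (2). It remains to bound the treewidth.

#### 3.4.2 Peaks Have Linear Growth

Let $d_W(c,c')$ be the least weight of a path from $c$ to $c'$ in $H$, counting both ends. In particular, $d_W(c,c)=W(c)$. This function is symmetric and satisfies the triangle inequality. The *diameter* of a set of cells is the largest value of $d_W$ on two of its members, possibly equal.

On a shortest $H$-path from $p=p(c)$ to $c$, the cell at distance $i$ from $p$ has weight at most $\lambda^{d_H(c,p)-i}W(c)=\lambda^{-i}W(p)$. Thus

$$d_W(c,p(c))\le2W(p(c)). \tag{3}$$

**Lemma 2.** *Let $K=10(D+1)h\lambda^{h+2}T$. If $X$ is a set of peaks of cells in $S$, and $X$ has diameter at most $\Delta$, then $W(X)\le K\Delta$.*

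*Proof.* Every $p\in X$ has $m(p)=W(p)\ge2\delta$. By (S2), $W(p)\le2\sum_{e\in E(p)}y_eu_e$. Each link belongs to at most $D+1$ of the sets $E(p)$. Writing $E(X)$ for their union, we get

$$W(X)\le2(D+1)\sum_{e\in E(X)}y_eu_e. \tag{4}$$

Consider a path supplied by condition 3 that starts in cell $c$. It stays within $H$-distance $h$ of $c$, so its length is at most $h\lambda^hW(c)$. Concatenating such paths shows that any node of a cell $c$ reaches any node of a cell $c'$ by a route of length at most $h\lambda^hd_W(c,c')$.

The endpoints of links in $E(X)$ lie in cells within $H$-distance 2 of $X$. Any two such cells have $d_W$-distance at most $\Delta+2(\lambda+\lambda^2)\Delta\le5\lambda^2\Delta$.

Now take a flow path. By (S1), the part from its first link in $E(X)$ to its last is a shortest path. That part therefore has length at most $5h\lambda^{h+2}\Delta$. The flow paths have total rate at most $T$, and cycles contribute nothing. So the sum in (4) is at most $5h\lambda^{h+2}T\Delta$. ∎

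#### 3.4.3 Bounding the Treewidth

A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. Seymour and Thomas [18] proved that a graph of treewidth $t$ has a bramble whose members cannot all be hit by $t$ vertices. It therefore suffices to hit an arbitrary bramble of $H[S]$ with a small set $Z$.

Choose a member $F$ of the bramble with the smallest diameter $\Delta>0$. Fix $b\in F$, and put

$$A=\{c\in S:\ d_W(b,c)\le3\lambda\Delta\}.$$

We construct $Z$ so that every component of $H[A\setminus Z]$ has diameter less than $\Delta$.

**Cells with heavy peaks.** First put into $Z$ every $c\in A$ with $W(p(c))>\Delta/8$. Such a peak has weight at most $\lambda^LW(c)\le3\lambda^{L+1}\Delta$. Divide these peaks into $O(L\log\lambda)$ classes, each with weights in an interval $(\mu,2\mu]$ where $\mu\ge\Delta/8$.

By (3), a peak in the class of $\mu$ is within $3\lambda\Delta+4\mu\le26\lambda\mu$ of $b$. Lemma 2 shows that the class has at most $52\lambda K$ members. Each is the peak of at most $\beta(L)$ cells of $S$. This step uses $O(\lambda K\beta(L)L\log\lambda)$ cells.

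**The other cells.** The peaks of the remaining cells are within $3\lambda\Delta+\Delta/4$ of $b$, so they form a set of diameter at most $7\lambda\Delta$. By Lemma 2 and Section 3.4.1, the remaining cells have total weight at most $14\lambda K\Delta$. Each has weight at most $\Delta/8$.

Suppose that a component $Q$ of $H[A\setminus Z]$ still has diameter at least $\Delta$. Fix $z\in Q$, and let $\phi(c)$ be the least weight of a path from $z$ to $c$ inside $Q$. Some cell has $\phi(c)\ge\Delta/2$. For $t\in[\Delta/4,\Delta/2)$, define

$$Q_t=\{c\in Q:\phi(c)\le t\},\qquad Z_t=\{c\in Q:\phi(c)-W(c)\le t<\phi(c)\}.$$

A cell $c$ belongs to $Z_t$ on an interval of length at most $W(c)$. Hence some $t$ has $|Z_t|\le4W(Q)/\Delta\le56\lambda K$. Add this $Z_t$ to $Z$.

Every neighbor of $Q_t$ in $Q\setminus Q_t$ lies in $Z_t$. So $Q_t$ becomes a component, and its diameter is at most $2t<\Delta$. Its weight is at least $t-\Delta/8\ge\Delta/8$, as we see by following a least-weight path from $z$ until it leaves $Q_t$.

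The sets $Q_t$ from different rounds are disjoint, so the process ends after at most $112\lambda K$ rounds. In total,

$$|Z|=O\big(\lambda^2K^2+\lambda K\beta(L)L\log\lambda\big). \tag{5}$$

**The set $Z$ hits the bramble.** Suppose that a member $F'$ avoids $Z$. It contains a cell $c_0$ in or adjacent to $F$. Then $d_W(b,c_0)\le(1+\lambda)\Delta$, so $c_0$ lies in a component $Q$ of $H[A\setminus Z]$. Every cell adjacent to $Q$ is within

$$(1+\lambda)\Delta+\Delta+\lambda\Delta\le3\lambda\Delta$$

of $b$. Every such cell in $S$ therefore belongs to $A$. Since $F'$ is connected and avoids $Z$, it follows that $F'\subseteq Q$. But then $F'$ has diameter less than $\Delta$, contrary to the choice of $F$.

**Parameters.** Let $\Lambda=\lceil\log_2(a(D+1)/\varepsilon)\rceil$. For (a), take $L=\lceil\sqrt\Lambda\rceil$ and $\lambda=D2^L$, and use $\beta(L)\le D^{L+1}$. For (b), take $L=\Lambda$ and $\lambda=2D$. Both choices satisfy (2), and (5) gives the stated values of $w$. This proves Lemma 1. ∎

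### 3.5 Lower and Upper Bounds

We now arrange that independent sets are only needed for stable prices. We prove a ratio of $1-4\varepsilon$ for $\varepsilon\le1/8$, which suffices after rescaling. Put

$$\tau=\varepsilon/n,\qquad\delta=\tau^2/2,\qquad\gamma=\delta/n.$$

Fix a target value $V>0$. Let $\mathcal F$ be the set of usage vectors of routings with value at least $V$ and total rate at most $T$, ignoring interference. Define

$$\Phi(x)=\min_{u\in\mathcal F}\tfrac12\|(u-x)^+\|_2^2,$$

where $(\cdot)^+$ is the coordinatewise positive part. This is a convex quadratic program of polynomial size, so it can be solved exactly in polynomial time [13].

If $\mathcal F$ is empty or $\Phi(0)>n/2$, we reject $V$. In either case $\mathcal F$ misses $[0,1]^n$, so $\mathrm{OPT}<V$. Otherwise we start with $x=0$ and repeat the following steps. To *move toward* a point $z\in P$ means to replace $x$ by $x+\gamma(z-x)$ and return to step 1.

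1. Find a minimizer $u$ in the definition of $\Phi(x)$, and set $y=(u-x)^+$. If every $y_e\le\tau$, accept.
2. Look for a cell $c$ with $m(c)>\delta+\sum_{e\in E(c)}y_ex_e$. If there is one, form $z$ from $x$ by setting the coordinates in $E(c)$ to 0 and then setting that of a most expensive link of $c$ to 1. Move toward $z$.
3. Otherwise compute $S$ from Lemma 1, and find a schedulable set $I$ of maximum price among the links in $S$. If $y(I)>y\cdot x+\delta$, move toward the incidence vector of $I$. If not, reject.

**Step 2 stays in $P$.** Let $e$ be the chosen link. Replace each set $J$ in a schedule for $x$ by $(J\setminus E(c))\cup\{e\}$. A conflict in this set would contain $e$. By condition 2 it would lie in $E(c)$, and so would equal $\{e\}$. This is impossible, so $z\in P$.

**Step 3 is fast.** The gradient of $\frac12\|(u-x)^+\|^2$ with respect to $u$ is $y$. Optimality of $u$ gives

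$$y\cdot u'\ \ge\ y\cdot u\ =\ y\cdot x+\|y\|_2^2\qquad\text{for all }u'\in\mathcal F. \tag{6}$$

Moving flow to a shorter path, or removing a cycle of positive length, would contradict (6). Thus (S1) holds. Since $y_ex_e\le y_eu_e$ for every link, the failure of step 2 gives (S2). So $y$ is $\delta$-stable whenever step 3 is reached.

A tree decomposition of $H[S]$ of width $O(w)$ can be found in time $2^{O(w)}$ times a polynomial [12]. We use dynamic programming on it. A state chooses a schedulable set in each cell of a bag, subject to their union being schedulable. Every conflict within $S$ occupies a clique of $H[S]$, and hence lies in a bag. The dynamic program therefore finds $I$ in time $q^{O(w)}$ times a polynomial.

**The loop terminates.** Each move has $y\cdot(z-x)>\delta$. Using the old $u$ at the new point $x'$ gives

$$\Phi(x')\le\tfrac12\|y-\gamma(z-x)\|_2^2\le\Phi(x)-\gamma\delta+\tfrac12\gamma^2n=\Phi(x)-\frac{\delta^2}{2n}.$$

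There are at most $n^2/\delta^2$ moves. Each multiplies a common denominator of $x$ by the denominator of $\gamma$, so bit lengths stay polynomial. After each move we reduce the schedule for $x$ to at most $n+1$ sets by taking a basic solution.

**Acceptance gives a lower bound.** Run the schedule for $x$, and then run each link $e$ alone for time $y_e$. This supplies usage at least $u$ in time at most $1+\varepsilon$. Scaling gives a routing and schedule of value at least $V/(1+\varepsilon)$.

**Rejection gives an upper bound.** In step 3 some price exceeds $\tau$. Hence $\|y\|_2^2>\delta$, and $2n\delta=\varepsilon\tau\le\varepsilon\alpha$. If we reject there, Lemma 1 and (6) give

$$(1-2\varepsilon)\alpha\le y(I)\le y\cdot x+\delta<y\cdot u'\qquad\text{for all }u'\in\mathcal F.$$

Suppose that $\mathrm{OPT}\ge V/(1-2\varepsilon)$. Scaling an optimal routing of total rate at most $T$ by $1-2\varepsilon$ would give $u'\in\mathcal F$ with $y\cdot u'\le(1-2\varepsilon)\alpha$. This is a contradiction, so $\mathrm{OPT}<V/(1-2\varepsilon)$.

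**Choosing the target.** Let $V_0$ be the best value of a routing with total rate at most $T$ and $\sum_eu_e\le1$. A linear program finds it, and it can be scheduled one link at a time. Also $V_0\le\mathrm{OPT}\le nV_0$. If $V_0=0$ we are done.

Otherwise test $V_0(1+\varepsilon)^j$ for $j=1,2,\dots$ until some value $V$ is rejected. This takes $O(\varepsilon^{-1}\log n)$ tests. We then have a solution of value at least $V/(1+\varepsilon)^2$, and the upper bound $B=V/(1-2\varepsilon)$. Their ratio is at least $1-4\varepsilon$. This proves Theorem 1. ∎

## 4. RESULTS FOR COMMON NETWORK MODELS

In this section links come in opposite pairs and have unit capacity, and a node uses one link at a time. Every flow starts or ends at one of $k$ *gateways*, so we may take $T=k$. Any workload with $k$ flows is of this form.

### 4.1 Measured Conflict Graphs

**Corollary 1.** *Suppose that node degrees are bounded, and that the senders in each conflict are within a constant number $g\ge1$ of hops of each other. Then a $(1-\varepsilon)$-approximation can be found in time $\exp(k^2\,2^{O(\sqrt{\log(1/\varepsilon)})})$ times a polynomial.*

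*Proof.* Make each node a cell, and join cells at most $g$ hops apart. The network is local and $q$ is constant. Apply Theorem 1(a). ∎

Within these limits the conflicts are arbitrary. They may reflect walls, irregular antennas, or cumulative interference from several nearby senders.

### 4.2 Identical Radios

**Corollary 2.** *Consider the bidirectional protocol model in fixed dimension $d$. Suppose that nodes within distance $R'$ are within a constant number $g$ of hops, as always holds when $R'=R$. Then a $(1-\varepsilon)$-approximation can be found in time $n^{O(k^2+k\log^{d+1}(1/\varepsilon))}$ times a polynomial. If degrees are bounded, the base $n$ can be replaced by 2.*

*Proof.* Take as cells the occupied cubes of a grid of side $R/d$. Join two cells if they contain nodes at most $g+2$ hops apart. Nodes in one cell are neighbors, so we may take $a=1$ and $h=g+4$. The senders of conflicting links are at most $g+2$ hops apart. A volume count gives $D=O(1)$ and $\beta(L)=O(L^d)$. Apply Theorem 1(b). ∎

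This gives the threshold described in the abstract. For one flow in the plane, inverse-polynomial accuracy takes quasi-polynomial time when $R'=R$. By Theorem 2, it is NP-hard for every fixed rational ratio $R'/R>1$.

### 4.3 Grids

Full grids supply the odd holes and most of the running-time experiments in [10]. For them the dependence on $1/\varepsilon$ is polynomial.

**Theorem 4.** *Consider the bidirectional protocol model on all integer points of a rectangle, with $R=1$ and fixed $R'$. For a fixed number $k$ of flows, the bounds of Theorem 1 can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Use the cells of Corollary 1. By Section 3.5, it suffices to prove Lemma 1 with $w=O(\log(1/\varepsilon))$.

Put $\kappa=(4k+1)^2$ and $s=\max\{g,\,24(D+1)k\kappa^2\}$. If a side of the rectangle is shorter than $s$, then $H$ has bounded treewidth and we keep every cell. Assume otherwise.

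Let $t(v)$ be the $\ell_\infty$ distance from $v$ to the nearest source or destination, and let $M(r)=\sum_{t(v)\ge r}m(v)$. Fix an integer $r\ge s$, and put

$$U=\{v:t(v)\ge r\},\qquad M^-=M(r-s),\qquad M^+=M(r+s+1).$$

The complement of $U$ is a union of at most $2k$ squares. Extending their sides partitions $U$ into at most $\kappa$ rectangles. So $U$ has at most $\kappa$ components. Two nodes of one component are joined in $U$ by a walk with at most $3\kappa$ straight segments.

Let $v$ and $v'$ be the first and last nodes of a flow path in one component. Then $t(v)=t(v')=r$. For $j=1,\dots,s$, translate the walk between them by $(j,j)$, and reconnect it to $v$ and $v'$ by staircases. Reflect anything outside the rectangle back across its top and right sides. This reflection is at most four-to-one and does not increase distances.

All nodes of the new walks have $t\ge r-s$, and the staircase nodes also have $t\le r+s$. Before reflection, the $s$ translates of any one segment are disjoint. Averaging over $j$ gives a route from $v$ to $v'$ of length at most $12\kappa M^-/s+8(M^--M^+)$. The link leaving $v'$ adds at most $M^--M^+$.

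By (S1), these two terms bound the length of the flow path's links in the component. Sum (S2) over the nodes with $t\ge r+g$ to get

$$M^+\le(D+1)k\kappa\left(\frac{12\kappa M^-}{s}+9(M^--M^+)\right)+n\delta\le\frac{M^-}{2}+C(M^--M^+)+n\delta,$$

where $C=9(D+1)k\kappa$. With $\theta=(C+\frac12)/(C+1)<1$, this reads $M^+\le\theta M^-+2(1-\theta)n\delta$. By induction and (1),

$$M(i(2s+1))\le\theta^i(D+1)\alpha+2n\delta.$$

We can therefore take $S$ to be the nodes within distance $O(\log(1/\varepsilon))$ of a source or destination. Each row contains $O(\log(1/\varepsilon))$ of them. Using $g+1$ consecutive rows as a bag gives the required width. ∎

### 4.4 Discussion of Limitations

Our algorithms are approximate. We have not determined whether the exact single-flow optimum can be computed in polynomial time for identical radios with $R'=R$.

The physical interference model is covered only when interference is cut off beyond a bounded number of hops. As in [10], we assume central scheduling, and our algorithms use multipath routing. The constants in the analysis are large, and we make no claim about practical running times.

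## 5. CONCLUSION AND FUTURE WORK

A complicated conflict graph need not make throughput hard to approximate. In a local network with bounded total traffic, stable prices concentrate on a subgraph of small treewidth. This yields lower and upper bounds that approach each other at a guaranteed rate. When interference can reach nodes that are many hops away, one flow among identical radios in the plane is already NP-hard.

Besides the exact complexity at $R'=R$, it remains open whether the fully polynomial scheme for grids extends to all bounded-degree local networks in the plane.

## APPENDIX

## A. PROOF OF THEOREM 2

We encode choices by small displacements of nodes, as in the geometric reductions of Marx [15]. One flow visits all of the choices by following a spiral.

### A.1 A Height Problem

An instance is a rectangular array of *sites*. Site $(i,j)$ has a list $A_{ij}\subseteq\{-4,\dots,4\}$ of one to three *heights*. Border sites have one height, and rows are numbered upward. The task is to choose $z_{ij}\in A_{ij}$ so that all adjacent sites satisfy

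$$z_{ij}\ne z_{i,j+1},\qquad(z_{ij},z_{i+1,j})\ne(4,-4).$$

**Lemma 3.** *The height problem is NP-hard.*

*Proof.* Planar satisfiability is NP-hard when clauses have two or three literals, and each variable has one literal that occurs twice and one that occurs once [5]. The incidence graph has maximum degree three. It can be drawn on a grid of polynomial size, with edges as internally disjoint lattice paths [20].

Refine the grid by a constant factor and reroute near each variable, so that the two edges of its repeated literal leave to the left and to the right. Either cyclic order of three edges permits this. Then double all coordinates and add an unused border. The lattice points are the sites.

Label the unit segments of each maximal horizontal run $1,2,3,1,2,3,\dots$ from left to right, except that a label is repeated across a variable. Give each vertical unit segment the label $4$ at its lower end and $-4$ at its upper end. The list of a used site consists of the labels at that site. An unused site gets $\{0\}$ or $\{-1\}$ according to the parity of its column.

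Say that a site *claims* the incident segments that bear its chosen label. After doubling, horizontally adjacent used sites are joined by a segment, and their lists share only the label of that segment. The constraints therefore say exactly that no segment is claimed from both ends.

Each interior site of a drawn edge claims one of its two segments. These sites can avoid double claims if and only if at most one end vertex claims its segment of the edge. A variable claims the edges of one literal, which we regard as false. A clause claims one edge. Thus a solution exists exactly when every clause can choose a true literal. ∎

### A.2 The Network

Take $R=1$, and put

$$\ell=\lfloor\rho\rfloor+1,\qquad p=\ell+1,\qquad\sigma=\rho/\ell.$$

Since $\rho>1$, we have $1/2<\sigma<1$. Fix $\sigma<\sigma_1<\sigma_2<1$. Next choose a sufficiently small rational $\eta>0$, and then a sufficiently large integer $Y$. All of these constants depend only on $\rho$. Put $G=\rho+8\eta$ and $Y_i=Y+iG$.

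If the array has $N$ columns, let $X=N(1+\rho)-\rho$. Row $i$ is the segment from $(0,Y_i)$ to $(X,Y_i)$. Join its end to the start of row $i+1$ by a *connector* with three parts:

- the right semicircle centered at $(X,0)$;
- the segment from $(X,-Y_i)$ to $(0,-Y_i)$;
- the left semicircle centered at $(0,G/2)$.

The result is a spiral whose successive turns are $G$ apart. For large $Y$, points at arc distance at most $2\rho$ have Euclidean distance within $\eta$ of their arc distance. All other pairs of points are at least $G$ apart.

Mark *stops* on the spiral, and call the arcs between consecutive stops *gaps*. Each row consists of $N$ gaps of length 1, one for each site, separated by runs of $\ell$ gaps of length $\sigma$. Divide each connector into equal gaps of length in $[\sigma_1,\sigma_2]$, with their number congruent to $\ell$ modulo $p$. This is possible for large $Y$. The gaps can then be numbered $1,\dots,pM+1$ for some integer $M$, and every site has a number congruent to 1 modulo $p$.

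For each $z\in A_{ij}$, place a node at each end of site $(i,j)$, displaced vertically by $z\eta$. At each other stop, place one node with rational coordinates within distance $\eta$ of the stop. The source and destination are the nodes at the first and last stops. The construction takes polynomial time.

If two stops are at arc distance at most $2\rho$, the distance between their nodes is within $9\eta$ of that arc distance. For small $\eta$, this gives three facts.

**(i) Links.** Links join nodes at equal or consecutive stops only, because $2\sigma>1$ and $G-8\eta>1$. Each node therefore has at most eight neighbors. Across a site, exactly the nodes of equal height are linked. Across any other gap, all nodes are linked.

**(ii) Forced conflicts.** Two forward links conflict if their gap numbers differ by at most $\ell$. Indeed, at most $\ell-1$ gaps lie between them, and at most one of these is a site. Their total length is at most $1+(\ell-2)\sigma_2<\rho$.

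**(iii) Other conflicts.** Two nodes whose stops are at least $\ell$ gaps apart are within distance $\rho$ in exactly two cases:

- they are at facing ends of horizontally adjacent sites and have equal heights;
- they are at corresponding ends of vertically adjacent sites, the lower with height $4$ and the upper with height $-4$.

To check (iii), note that a run between two sites has length exactly $\rho$. Any difference in height makes the distance across it larger. Every other arc of at least $\ell$ gaps has length at least $\rho+\sigma_1-\sigma$, which settles arc distances up to $2\rho$. Beyond that, stops are at least $\rho+8\eta$ apart. Their nodes come within $\rho$ only if the stops are exactly $G$ apart and both nodes are displaced by $4\eta$ directly toward each other.

### A.3 The Throughput

Suppose that the height problem has a solution. Route along the nodes of the chosen heights, and schedule the links in $p$ classes according to their gap numbers modulo $p$. By (iii), no class contains a conflict. Hence $\mathrm{OPT}\ge1/p$.

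Suppose that it has no solution. By (ii), a schedulable set contains at most $M+1$ forward links. It attains this number only by using the gaps $1,p+1,\dots,pM+1$. These include every site, so (i) and (iii) would then give a solution. Every schedulable set therefore has at most $M$ forward links.

The whole flow crosses each of the $pM+1$ gaps, so

$$\mathrm{OPT}\le\frac{M}{pM+1}=\frac1p\left(1-\frac1{pM+1}\right).$$

Since $n>pM+1$, a $(1-1/n)$-approximation distinguishes the two cases. ∎

## B. PROOF OF THEOREM 3

Take a formula with $N\ge2$ clauses of at most three literals, in which each variable occurs a bounded number of times. Deciding satisfiability is NP-hard. Under ETH it cannot be done in time $2^{o(N)}$, by sparsification [9] and the usual splitting of variables.

**Construction.** All links have unit capacity and come in opposite pairs. Create nodes $z_0,\dots,z_N$, with source $z_0$ and destination $z_N$. For each literal of clause $i$, create a relay linked to $z_{i-1}$ and $z_i$. These links form *station* $i$. Two links conflict if they share a node, belong to one station, or touch relays of complementary literals.

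To make the network local, add nodes $w_1,\dots,w_N$. Link $w_i$ to $z_i$, and call the link $z_i\to w_i$ *ramp* $i$. Put $g(i)=\max\{1,\lfloor i/2\rfloor\}$. Link $w_i$ to $w_{g(i)}$ for $i\ge2$, and link $w_i$ to $w_j$ whenever distinct clauses $i$ and $j$ share a variable. As before, links that share a node conflict. In addition, ramp $i$ conflicts with every link of station $g(i)$.

Degrees are bounded, and the senders of conflicting links are at most seven hops apart. The network is therefore local, with the cells of Corollary 1.

**Satisfiable formulas.** Route through one true literal of each clause. Alternate between the first hops of all stations and the second hops of all stations. This gives throughput $1/2$.

**Unsatisfiable formulas.** Consider a schedulable routing of throughput $V$, and let $u_i$ be the usage of ramp $i$. Station 1 forces $V\le1/2$. Put $\xi=1-2V$.

Flow can avoid either hop of station $i$ only by using an earlier ramp. Station $i$ is therefore busy for at least the fraction

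$$2V-2\sum_{j<i}u_j=1-\xi-2\sum_{j<i}u_j \tag{7}$$

of the time. Ramp $i$ needs station $g(i)$ to be idle, so $u_i\le\xi+2\sum_{j<g(i)}u_j$.

Let $J=\lceil\log_2N\rceil$. For $0\le t\le J$, put $E_t=\xi+2\sum_{j<2^t}u_j$, so that $E_0=\xi$. If $2^t\le i<2^{t+1}$, then $g(i)\le2^t$, and hence $u_i\le E_t$. It follows that

$$E_{t+1}\le(1+2^{t+1})E_t\le2^{t+2}E_t,\qquad\text{so}\qquad E_J\le2^{J(J+3)/2}\,\xi.$$

By (7), every station is idle for at most the fraction $E_J$ of the time. If $NE_J<1$, all stations are busy at some moment. Their active links then select one literal per clause with no complementary pair, which is impossible. Thus $NE_J\ge1$, and

$$\xi\ge2^{-J(J+5)/2}\ge2^{-3J^2}.$$

**Conclusion.** The optimum is $1/2$ for satisfiable formulas and at most $(1-2^{-3J^2})/2$ otherwise. Exact computation is therefore NP-hard. A $(1-\varepsilon)$-approximation with $\varepsilon=2^{-4J^2}$ also decides satisfiability. Since $\sqrt{\log_2(1/\varepsilon)}=2J$, the running time in the theorem would be $\exp(N^{o(1)})$, contrary to ETH. ∎

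### B.1 Both Assumptions Are Needed

For formulas with bounded occurrences, it is NP-hard to distinguish satisfiable ones from those in which at most a fraction $1-c$ of the clauses can be satisfied, for some constant $c>0$ [2, 17].

If we omit the nodes $w_i$, we give up locality. The throughput is then $1/2$ in the first case and at most $(1-c)/2$ in the second.

Alternatively, keep the nodes $w_i$, give each station its own entry node, and give it its own flow to $z_i$. The network remains local, but $T$ grows with $N$. The total throughput is $N/2$ in the first case and at most $(1-c)N/2$ in the second.

So, unless P = NP, bounded-degree networks have no polynomial-time approximation scheme if either locality or the bound on total traffic is dropped.
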